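\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\tp}{\tilde p}
\newcommand{\tq}{\tilde q}
\newcommand{\tr}{\tilde r}
\newcommand{\tP}{\tilde\Phi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\Large\bf On the Price of Knowledge in\\ Bipartite Incidence Graph Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The estimators available in bipartite incidence graph sampling depend on how much of the graph is known. We quantify what this knowledge is worth, for Bernoulli sampling at rate $p$, bounded values and at most $b$ ancestors per study unit. Given the whole graph, we determine the minimax variance among all unbiased estimators, on every graph, up to a factor depending only on $b$. The Horvitz--Thompson estimator can exceed it by an arbitrarily large factor. Given ancestry knowledge, the unavoidable factor is bounded regardless of the size of the graph: it is $p^{-1+o(1)}$ for $b=2,3$ and $p^{-\Theta(b)}$ in general. One further wave of link tracing reduces it to $O(p^{-1/2})$ for every fixed $b$, and each additional wave takes a square root of this bound. The number of waves that is necessary and sufficient to match graph knowledge up to a constant is $(1+o(1))\log_2\log_2(1/p)$. The lower bounds under partial knowledge hold for all estimators, including nonlinear and biased ones.
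\end{abstract}

\noindent Keywords: graph sampling, minimax variance, ancestry knowledge, weight sharing

\section{Introduction}

Finite-population sampling generally admits no uniformly best unbiased estimator (Godambe, 1955), so its theory relies on weaker criteria. One is admissibility, which holds for the estimator of Horvitz and Thompson (1952), or HTE (Godambe and Joshi, 1965). Another is minimaxity. For bounded values, Aronow and Lopatto (2026) show that the suitably centred HTE is minimax among all unbiased estimators when the inclusion indicators are pairwise independent.

In \emph{bipartite incidence graph sampling} (Zhang, 2021), or BIGS, a study unit is observed when any of several sampling units, its ancestors, is selected. A patient may be found through each hospital that treats her, and a link in a network through either of its ends. The observation indicators are then dependent, and many unbiased estimators compete. They include the multiplicity estimator (Birnbaum and Sirken, 1965), weight share estimators with optimised links (Deville and Lavall\'ee, 2006) and incidence weighting estimators adjusted for the degrees of the ancestors (Patone and Zhang, 2023).

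Garc\'ia-Segador and Zhang (2024) study these estimators according to the \emph{knowledge} available: the ancestors of the observed units, also the successors of those ancestors, or the entire graph. They find that the HTE shares its admissibility with many other estimators. Admissibility, however, leaves two questions open. How small can the variance be on a given graph? And how much of the graph must be known in order to get there?

The closest work concerns worst cases over classes of graphs, or general lower bounds. For counting edges by neighbourhood sampling, a case of BIGS with two ancestors per unit, Klusowski and Wu (2018) find the minimax rate over graphs of given size and maximum degree, and show that the HTE does not always attain it. Karwa and Airoldi (2026) give minimax lower bounds for arbitrary known designs, and match them in several models of interference. We know of no earlier result that gives the order of the minimax variance on each incidence graph, or the loss from knowing only part of it.

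We answer both questions for Bernoulli sampling and bounded multiplicity. Section 2 defines the levels of knowledge and their price, and introduces estimators that share weight among \emph{sets} of ancestors. Section 3 states the three main results. Section 4 summarises them and lists what remains open. The proofs are in Appendix A.

\section{Basic concepts}

Let $\B=(F,\Omega;H)$ be a finite bipartite graph, with sampling units $F$, study units $\Omega$ and edges $H\subseteq F\times\Omega$. Write $\alpha(A)$ for the successors of $A\subseteq F$, and $\alpha_i$ for those of $i$. Write $\beta_\kappa$ for the ancestors of $\kappa\in\Omega$. We assume $1\le|\beta_\kappa|\le b$, and call $b$ the \emph{multiplicity}. Ancestor sets may coincide, and $|\alpha_i|$ is unrestricted. Each $\kappa$ has a value $y_\kappa\in[-1,1]$, and the target is $\theta=\sum_\kappa y_\kappa$.

The initial sample $s$ contains each $i\in F$ independently with probability $p\le1/2$. Put
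\[
q=1-p,\qquad r=q/p\ge1 .
\]
The frame $F$ is known, whereas the set $\Omega$, possibly empty, is not known in advance. Values are always observed on $\alpha(s)$ only. For $A\subseteq F$ let $N(A)=A\cup\bigcup_{\kappa\in\alpha(A)}\beta_\kappa$, and let $N^k$ be the $k$-fold iterate of $N$.

\begin{definition}
An estimator uses \emph{$k$-wave knowledge} if it is a function of $s$, the observed values, and the list $\{(\kappa,\beta_\kappa):\kappa\in\alpha(N^k(s))\}$. It uses \emph{graph knowledge} if it may also depend on all of $\B$.
\end{definition}

The case $k=0$ is \emph{ancestry knowledge}, which suffices for the HTE. The \emph{successor-ancestry knowledge} of Garc\'ia-Segador and Zhang (2024) lies between $k=0$ and $k=1$. Further waves reveal links, but no further values.

\begin{definition}
The \emph{minimax variance} of $\B$ is $R(\B)=\inf_e\sup_y\V(e)$, where $e$ ranges over all unbiased estimators that use graph knowledge. The \emph{price} $\rho_k(p,b)$ is the infimum of the numbers $\rho$ such that, for every $F$, some unbiased estimator using $k$-wave knowledge satisfies
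\begin{equation}\label{eq:price}
\E(e-\theta)^2\le\rho\,R(\B)\qquad\text{for all $\B$ of multiplicity $b$ and all $y$.}
\end{equation}
\end{definition}

Thus a single estimator must compete, on every graph, with the best estimator tailored to that graph.

Let $t_i=1-\mathbf 1\{i\in s\}/p$ and $t_\gamma=\prod_{i\in\gamma}t_i$ for $\gamma\subseteq F$. The $t_\gamma$ form an orthogonal basis of the functions of $s$, with $\E t_\gamma^2=r^{|\gamma|}$. A \emph{subset weighting} consists of numbers $w_{\kappa\gamma}\ge0$, for $\emptyset\ne\gamma\subseteq\beta_\kappa$, with $\sum_\gamma w_{\kappa\gamma}=1$ for each $\kappa$. It defines
\begin{equation}\label{eq:ew}
e_w=\sum_{\kappa\in\Omega}y_\kappa\Big(1-\sum_\gamma w_{\kappa\gamma}t_\gamma\Big).
\end{equation}
The bracket has mean one and vanishes when $s\cap\beta_\kappa=\emptyset$, so $e_w$ is an unbiased estimator. With the \emph{loads} $L_\gamma=\sum_\kappa w_{\kappa\gamma}$, orthogonality gives
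\begin{equation}\label{eq:cost}
\V(e_w)=\sum_\gamma r^{|\gamma|}\Big(\sum_\kappa w_{\kappa\gamma}y_\kappa\Big)^2\le\sum_\gamma r^{|\gamma|}L_\gamma^2 .
\end{equation}
We call the right side the \emph{cost} of $w$, and denote its minimum by $\Phi(\B)$. This is a convex load balancing problem, in which larger sets are more expensive but are shared by fewer study units.

Weights on singletons give the Hansen--Hurwitz type (HH-type) estimators, such as the multiplicity estimator. The choice $w_{\kappa\gamma}\propto r^{-|\gamma|}$ gives the HTE. Putting all the weight on $\beta_\kappa$ gives the Bernoulli form of the estimator of Goodman (1949). For $b=2$, the constant-weight edge estimators of Klusowski and Wu (2018) are also of the form \eqref{eq:ew}.

\section{Efficiency at different levels of knowledge}

Throughout, $C_b$ denotes a constant that depends only on $b$.

\subsection{Given graph knowledge}

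Subset weighting cannot be improved by more than a constant factor, by any unbiased estimator on any graph.

\begin{theorem}\label{th:graph}
For every graph $\B$ of multiplicity $b$,
\[
\frac{\Phi(\B)}{\pi^2(2^b-1)^2}\le R(\B)\le\Phi(\B).
\]
\end{theorem}

The familiar estimators have no such guarantee. The next example shows the high-degree effect noted by Klusowski and Wu (2018).

\begin{example}\label{ex:complete}
Let $|F|=n$, with one study unit for each pair of sampling units, and let $y\equiv1$. The HTE gives weight $q/(1+q)\ge1/3$ to each singleton, so its variance is at least $rn(n-1)^2/9$. Every HH-type estimator has variance at least $r\theta^2/n=rn(n-1)^2/4$. Weighting the pairs themselves gives $R(\B)\le r^2n(n-1)/2$. For fixed $p$, both ratios to $R(\B)$ tend to infinity with $n$.
\end{example}

\subsection{Given ancestry knowledge}

The optimal weights depend on the whole graph. With less knowledge we choose weights from pilot subsamples, and then average over the subsampling, as in the design-unbiased learning of Sanguiao Sande and Zhang (2021).

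\begin{lemma}\label{lem:pilot}
Let $J\ge1$ and $\tp=p/(J+1)$, and let $\tq,\tr,\tP$ correspond to the rate $\tp$. By auxiliary randomisation one can draw from $s$ pilot samples $s_1,\dots,s_J$ and a main sample, which are independent Bernoulli samples of $F$ at rate $\tp$. Suppose $w$ is determined by $\B$ and the pilots, and the weights of every observed study unit can be computed from the given knowledge. Then there is a linear unbiased estimator, using that knowledge, whose variance is at most the expected cost of $w$ at rate $\tp$. Moreover $\tP\le(2J+2)^b\Phi$.
\end{lemma}

Under ancestry knowledge we use the following rule. The \emph{type} of a study unit is its ancestor set. Let $x_\beta$ be the number of units of type $\beta$, which is known once $\beta$ meets $s$. Put $h=\lfloor b/2\rfloor$, $T=\lceil\log_2\log_2(4/p)\rceil$ and $J=hT$. At first, all types present in $\B$ are \emph{active}.
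\begin{itemize}
\item In round $j=1,\dots,J$, an active type $\beta$ retires if it has a subset $\gamma$, with $1\le|\gamma|\le h$, such that every active type that contains $\gamma$ and meets $s_j$ has fewer than $x_\beta$ units. The units of type $\beta$ then put all their weight on the first such $\gamma$ in a fixed order. The retirements in a round are simultaneous.
\item After round $J$, the units of each active type $\beta$ put all their weight on $\beta$.
\end{itemize}
By induction on $j$, the status of every observed type can be computed from ancestry knowledge. The idea is that a set on which the pilot finds little is unlikely to be overloaded.

\begin{theorem}\label{th:ancestry}
For fixed $b\ge2$, as $p\to0$,
\[
p^{-\lfloor(b+2)/4\rfloor+o(1)}\le\rho_0(p,b)\le p^{-\lfloor b/2\rfloor-o(1)} .
\]
In particular, $\rho_0(p,b)=p^{-1+o(1)}$ for $b=2,3$. The rule above attains the upper bound. The lower bound holds even if biased estimators are allowed in \eqref{eq:price}.
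\end{theorem}

In contrast to Example \ref{ex:complete}, the knowledge needed for the HTE is thus enough to bound the loss on all graphs. But the loss is a power of $1/p$ whose exponent grows linearly with the multiplicity, and no estimator avoids this.

\subsection{Given further waves}

For $k\ge1$, take a single pilot $s_1$ and call the units of $N(s_1)$ \emph{exposed}. Their successors $\Omega_1=\alpha(N(s_1))$ are known, together with their ancestors. Give them the optimal subset weighting for this subgraph, at rate $\tp$. On $\Omega_2=\Omega\setminus\Omega_1$, define the scores
\begin{equation}\label{eq:score}
\phi_i^{(1)}=|\alpha_i\cap\Omega_2|,\qquad
\phi_i^{(j+1)}=\Big(\sum_{\kappa\in\alpha_i\cap\Omega_2}\ \min_{v\in\beta_\kappa}\phi_v^{(j)}\Big)^{1/2}.
\end{equation}
Each $\kappa\in\Omega_2$ puts all its weight on the ancestor with the least $\phi^{(k)}$, with ties broken by label. The score $\phi^{(k)}_i$ requires only $N(s_1)$ and the ancestor sets of $\alpha(N^{k-1}(i))$. The ancestors of an observed unit lie in $N(s)$, so $k$-wave knowledge suffices.

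\begin{theorem}\label{th:waves}
For all $b\ge2$, $k\ge1$ and $p\le1/2$,
\[
\tfrac1{400}\,p^{-1/(50k2^k)}\le\rho_k(p,b)\le C_b\,p^{-1/2^k}.
\]
The rule above attains the upper bound. The lower bound holds even if biased estimators are allowed in \eqref{eq:price}.
\end{theorem}

A single wave therefore lowers the exponent from order $b$ to at most $1/2$. Yet no fixed number of waves, and in particular not successor-ancestry knowledge, can replace graph knowledge as $p\to0$. Solving the two bounds for $k$ gives the threshold.

\begin{corollary}\label{cor}
Fix $b\ge2$ and $A\ge2C_b$, with $C_b$ from Theorem \ref{th:waves}. Let $k(p)$ be the least $k$ with $\rho_k(p,b)\le A$, and put $\ell=\log_2\log_2(1/p)$. As $p\to0$,
\[
\ell-\log_2\ell-O(1)\le k(p)\le\lceil\ell\rceil .
\]
\end{corollary}

The threshold involves neither the size of the graph nor its degrees. For comparison, Assadi, Bernstein and Langley (2020) balance loads on single nodes, up to a constant in all norms at once, in a number of communication rounds that is polylogarithmic in the size of the graph. Both of our rules are related to the peeling of low-degree nodes in distributed algorithms (Barenboim and Elkin, 2010).

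\section{Concluding remarks}

Theorem \ref{th:graph} gives a computable benchmark for unbiased estimation on each incidence graph. Table \ref{tab} shows how closely it can be approached.

\begin{table}[ht]
\centering
\caption{The price of knowledge in BIGS, for fixed $b\ge2$}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}\hline
Knowledge & Unavoidable & Attained\\ \hline
Ancestry & $p^{-\lfloor(b+2)/4\rfloor+o(1)}$ & $p^{-\lfloor b/2\rfloor-o(1)}$\\
$k\ge1$ waves & $p^{-1/(50k2^k)}/400$ & $C_b\,p^{-1/2^k}$\\
$\lceil\log_2\log_2(1/p)\rceil$ waves & $1$ & $O(1)$\\ \hline
\end{tabular}
\end{table}

Two conclusions are sharp to first order: the ancestry exponent for $b\le3$, and the number of waves in Corollary \ref{cor}. We have not determined the exact exponent for $k=0$ and $b\ge4$, or for fixed $k\ge1$. Our constants grow exponentially in $b$, and the lower bound of Theorem \ref{th:waves} is informative only for very small $p$, so the results describe orders of magnitude. Unbounded multiplicity and fixed-size initial samples are topics for further work.

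\appendix
\section{Proofs}

\noindent Proof of Theorem \ref{th:graph}.
\begin{proof}
The upper bound is \eqref{eq:cost}. For the lower bound we use integration by parts, as in the van Trees inequality (Gill and Levit, 1995), with a prior built from the optimal loads.

Let $\Omega\neq\emptyset$, let $w$ be optimal, and put $\lambda_\kappa=\min_{\emptyset\neq\gamma\subseteq\beta_\kappa}r^{|\gamma|}L_\gamma$. By optimality, $w_{\kappa\gamma}>0$ only if $\gamma$ attains this minimum. Hence $\lambda_\kappa>0$, every nonempty subset of an ancestor set has positive load, and $\sum_\kappa\lambda_\kappa=\Phi$.

Let $e$ be unbiased with $\sup_y\V(e)=v$, and expand $e-\theta=\sum_{\gamma\ne\emptyset}f_\gamma(y)t_\gamma$. The quantity
\[
\E(e\mid s\cap\beta_\kappa=\emptyset)=\theta+\sum_{\emptyset\ne\gamma\subseteq\beta_\kappa}f_\gamma(y)
\]
does not depend on $y_\kappa$. Let $\bar f_\gamma(\mu)$ be the mean of $f_\gamma(y)$ when the $y_\kappa\in\{-1,1\}$ are independent with means $\mu_\kappa$. It is a polynomial in $\mu$. The last display and Jensen's inequality give
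\begin{equation}\label{eq:deriv}
\sum_{\emptyset\ne\gamma\subseteq\beta_\kappa}\frac{\partial\bar f_\gamma}{\partial\mu_\kappa}=-1,\qquad\sum_\gamma r^{|\gamma|}\bar f_\gamma(\mu)^2\le v\qquad\text{on }[-1,1]^\Omega .
\end{equation}
For the sets $\gamma$ of positive load, take independent $\xi_\gamma$ with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Put
\[
\mu_\kappa=\frac{\lambda_\kappa}{2^b-1}\sum_{\emptyset\ne\gamma\subseteq\beta_\kappa}\frac{\xi_\gamma}{r^{|\gamma|}L_\gamma}\in[-1,1].
\]
By the chain rule and \eqref{eq:deriv}, $\sum_\gamma r^{|\gamma|}L_\gamma\,\partial\bar f_\gamma/\partial\xi_\gamma=-\Phi/(2^b-1)$. Integration by parts gives $|\E\,\partial\bar f_\gamma/\partial\xi_\gamma|\le\pi(\E\bar f_\gamma^2)^{1/2}$. Therefore
\[
\frac{\Phi}{2^b-1}\le\pi\sum_\gamma r^{|\gamma|}L_\gamma(\E\bar f_\gamma^2)^{1/2}\le\pi\sqrt{\Phi v}.\qedhere
\]
\end{proof}

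\noindent Proof of Lemma \ref{lem:pilot}.
\begin{proof}
The union of $J+1$ independent samples at rate $\tp$ has rate at most $p$. They can therefore be coupled with $s$ so as to lie inside it, and drawn from their conditional law given $s$. Apply \eqref{eq:ew} to the main sample. Given the pilots, this estimator is unbiased and satisfies \eqref{eq:cost} at rate $\tp$. Averaging over the auxiliary randomisation preserves linearity and unbiasedness, and does not increase the variance. The last claim follows from $\tr\le(2J+2)r$.
\end{proof}

In the next two proofs, $w$ is a fixed optimal weighting of $\B$ at rate $\tp$, with loads $L_\delta$. It is used only in the analysis. For $\gamma\ne\emptyset$ put
\[
m_{\gamma\delta}=\sum_{\kappa:\,\beta_\kappa\supseteq\gamma}w_{\kappa\delta},\qquad Q_\gamma=\sum_\delta\tr^{|\delta|}m_{\gamma\delta}^2 .
\]
We have $m_{\gamma\delta}\le L_\delta$ and $\sum_\gamma m_{\gamma\delta}\le2^bL_\delta$. Also, if $z$ study units satisfy $\gamma\subseteq\beta_\kappa\subseteq A$, then $z\le\sum_{\delta\subseteq A}m_{\gamma\delta}$. With the Cauchy--Schwarz inequality, these facts give
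\begin{equation}\label{eq:Q}
\sum_\gamma Q_\gamma\le2^b\tP,\qquad z^2\le Q_\gamma\sum_{i=1}^b\binom{|A|}{i}\tr^{-i}.
\end{equation}

\medskip\noindent Proof of the upper bound in Theorem \ref{th:ancestry}.
\begin{proof}
\emph{The cost of one round.} Condition on the pilots before round $j$, and fix $\gamma$ with $1\le|\gamma|\le h$. Order the active types containing $\gamma$ by decreasing $x_\beta$, and list their elements in order of first appearance. Let $G$ be the length of the initial segment of this list that avoids $s_j$. A type that retires to $\gamma$ precedes all the listed types that meet $s_j$, so it lies within this segment. Now $G$ is stochastically smaller than the number of failures before the first success in trials of probability $\tp$, whence $\E\binom Gi\le\tr^i$. By \eqref{eq:Q}, the load placed on $\gamma$ in this round has second moment at most $bQ_\gamma$. The expected cost of the round is thus at most $b2^b\tr^h\tP$.

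\emph{The cost of the remainder.} Let $\mathcal A_j$ be the types active after round $j$, and let $M_{\gamma,j}=\max\{x_\beta:\gamma\subseteq\beta\in\mathcal A_j\}$, with $\max\emptyset=0$. Put
\[
W_j=\E\sum_{\beta\in\mathcal A_j}x_\beta^2,\qquad U_{i,j}=\E\sum_{|\gamma|=i}M_{\gamma,j}^2,\qquad\text{so that}\quad\sum_{i=1}^bU_{i,j}\le2^bW_j.
\]
Since $\sum_{\beta\in\mathcal A_j}x_\beta^2=\sum_{\kappa:\beta_\kappa\in\mathcal A_j}\sum_\delta w_{\kappa\delta}x_{\beta_\kappa}\le\sum_\delta L_\delta M_{\delta,j}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:W}
W_j^2\le\tP\sum_{i=1}^b\tr^{-i}U_{i,j}.
\end{equation}
In particular $W_0\le2^b\tP/\tr$. For $1\le|\gamma|\le h$, the retirement rule implies $M_{\gamma,j}\le\max_{v\in s_j}M_{\gamma\cup\{v\},j-1}$. Bounding the squared maximum by the sum of squares, we get
\[
U_{i,j}\le\tp\,\{iU_{i,j-1}+(i+1)U_{i+1,j-1}\},\qquad1\le i\le h .
\]
Induction on $m$ now yields $U_{i,j+m}\le2^b(2b)^m\tp^{\,\min(m,h+1-i)}W_j$ for $1\le i\le h+1$. Take $m=h$ and substitute in \eqref{eq:W}, using $\tp\le1/\tr$, and using $U_{i,j+h}\le2^bW_j$ for $i>h$. The result is
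\[
W_{j+h}^2\le C_b\,\tP\,\tr^{-(h+1)}W_j .
\]
Hence $u_j=\tr^{h+1}W_j/\tP$ satisfies $u_0\le2^b\tr^h$ and $u_{j+h}\le(C_bu_j)^{1/2}$. It follows that $u_J\le C_b\tr^{h/2^T}$, which is bounded in terms of $b$ by the choice of $T$. The remainder has expected cost at most $\tr^bW_J\le C_b\tr^{b-h-1}\tP\le C_b\tr^h\tP$.

The loads of the $J+1$ stages add, so the total expected cost is at most $C_b(J+1)^2\tr^h\tP$. Since $J=O(\log\log(1/p))$, Lemma \ref{lem:pilot} and Theorem \ref{th:graph} complete the proof.
\end{proof}

\noindent Proof of the upper bound in Theorem \ref{th:waves}.
\begin{proof}
Here $J=1$. Deleting study units cannot increase the optimal cost, so the cost on $\Omega_1$ is at most $\tP$.

Let $z_i$ be the load that the rule places on $i$ from $\Omega_2$, and put $S_j=\sum_i(\phi_i^{(j)})^2$. The recursion \eqref{eq:score} is monotone and $\phi^{(2)}\le\phi^{(1)}$, so the scores decrease in $j$. The rule gives $z_i\phi_i^{(k)}\le(\phi_i^{(k+1)})^2$, and $\phi_i^{(k)}\ge1$ if $z_i>0$. Hence $z_i\le\phi_i^{(k+1)}$, and the cost on $\Omega_2$ is at most $\tr S_{k+1}$.

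For comparison, let each $\kappa\in\Omega_2$ pass each of its weights $w_{\kappa\gamma}$ to the smallest element of $\gamma$. Let $l_i$ be the resulting loads, and $\Psi=\sum_il_i^2$. A minimum is at most a weighted mean, so
\[
S_{j+1}\le b\sum_{\kappa\in\Omega_2}\min_{v\in\beta_\kappa}\phi_v^{(j)}\le b\sum_il_i\phi_i^{(j)}\le b\sqrt{\Psi S_j}.
\]
With $\nu=2^{-k}$, iteration gives
\begin{equation}\label{eq:root}
S_{k+1}\le(b^2\Psi)^{1-\nu}S_1^{\nu}.
\end{equation}

Both $l_i$ and $\phi_i^{(1)}$ vanish unless $i$ is unexposed, which has probability $\tq^{|N(i)|}$. On the other hand,
\[
\sum_{\delta\subseteq N(i)}\tr^{-|\delta|}=\tq^{-|N(i)|},\qquad\sum_{\delta:\,i\in\delta\subseteq N(i)}\tr^{-|\delta|}\le\tr^{-1}\tq^{-|N(i)|}.
\]
These factors cancel that probability. By \eqref{eq:Q} with $\gamma=\{i\}$ and $A=N(i)$, we have $\E(\phi_i^{(1)})^2\le\tq^{|N(i)|}|\alpha_i|^2\le Q_{\{i\}}$, so $\E S_1\le2^b\tP$. Similarly, by Cauchy--Schwarz,
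\[
\E l_i^2\le\tq^{|N(i)|}\Big(\sum_{\min\delta=i}L_\delta\Big)^2\le\tr^{-1}\sum_{\min\delta=i}\tr^{|\delta|}L_\delta^2,
\]
so $\E\Psi\le\tP/\tr$. H\"older's inequality in \eqref{eq:root} gives $\tr\,\E S_{k+1}\le C_b\tr^{\nu}\tP$. The total cost is at most twice the sum of the costs on $\Omega_1$ and $\Omega_2$. Apply Lemma \ref{lem:pilot} and Theorem \ref{th:graph}.
\end{proof}

The two lower bounds share a reduction, which turns an arbitrary estimator into an unbiased one of a special form. We need it in two settings.
\begin{itemize}
\item[(I)] Here $k$ is arbitrary and $b=2$. The frame $F_n$ is a single class of $n$ elements, and every nonempty subset is called \emph{spanning}.
\item[(II)] Here $k=0$ and $b=2h$. The frame $F_n$ consists of $h$ row classes and $h$ column classes, each of $n$ elements. A subset is \emph{spanning} if it meets all the row classes or all the column classes.
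\end{itemize}
A \emph{pattern} $P$ is a population on $F_n$ with values in $\{0,1\}$, whose ancestor sets are distinct spanning sets of size $b$. Study units are labelled by their ancestor sets, so there are finitely many patterns. Let $\supp P$ be the union of the ancestor sets, and let $c(P)$ be the least cost of a weighting that uses only spanning sets.

\begin{lemma}\label{lem:reduce}
In either setting, suppose that for every $F$ some estimator using $k$-wave knowledge, possibly biased, satisfies \eqref{eq:price}. Then for every $n$ there is an estimator $e$ for the patterns on $F_n$ that uses $k$-wave knowledge, is invariant under permutations within classes, and satisfies
\begin{equation}\label{eq:reduced}
e(s;P)-\theta(P)=\sum_Af_A(P)t_A,\qquad\sum_Ar^{|A|}f_A(P)^2\le\rho\,c(P),
\end{equation}
where $A$ ranges over the spanning subsets of $\supp P$. Moreover, $e(\emptyset;P)=0$ and $\sum_Af_A(P)=-\theta(P)$.
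\end{lemma}

\begin{proof}
Let $\Lambda$ be a single point in (I), and the square $\{1,\dots,h\}^2$ in (II). For $v\in F_n$ let $\Lambda_v$ be $\Lambda$ in (I), and the row or column that indexes the class of $v$ in (II). Then $A$ is spanning exactly when the $\Lambda_v$, $v\in A$, cover $\Lambda$.

\emph{Step 1: many copies.} Call $X\in\{1,\dots,M\}^\Lambda$ a cell, and put $\iota_X(v)=(v,X|_{\Lambda_v})$. Let $F$ consist of all the $\iota_X(v)$. Given a pattern $P_X$ for each cell, form the union of the populations $\iota_X(P_X)$. The image of a spanning set determines its cell, so this population has $R\le\Phi\le\sum_Xc(P_X)$. With $s$ and the other cells fixed, the data depend on $P_X$ only through the data that $s_X=\iota_X^{-1}(s)$ would give on $P_X$. This holds because the copies are disjoint in (I), and because $k=0$ in (II).

Fix a positive probability vector $\mu$ on the patterns, and $\eps\in(0,1)$. To each axis-parallel line $\ell$ of cells attach an independent copy $\xi_\ell$ of a centred random vector, indexed by patterns, whose coordinates sum to zero. On that hyperplane, let it have a smooth density of finite Fisher information, with support so small that
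\[
\mu_X:=\mu+\sum_{\ell\ni X}\xi_\ell\ge(1-\eps)\mu .
\]
Given $\xi$, draw the $P_X$ independently from the $\mu_X$. The error $\Delta$ of the assumed estimator on $F$ then satisfies $\E\Delta^2\le\rho M^{|\Lambda|}\sum_P\mu(P)c(P)$. Define
\begin{gather*}
g_X(P,\sigma)=\E(\Delta\mid\xi,P_X=P,s_X=\sigma)-\E(\Delta\mid\xi,s_X=\sigma),\\
g=M^{-|\Lambda|}\sum_X\E_\xi\,g_X .
\end{gather*}
Then $\theta(P)+g(P,\sigma)$ is an estimator for the patterns that uses $k$-wave knowledge.

Given $(\xi,s)$, the variables $G_X=g_X(P_X,s_X)$ are independent and centred. Also $\E(\Delta G_X)=\E G_X^2$. Bessel's inequality gives $\sum_X\E G_X^2\le\E\Delta^2$, and then Jensen's inequality gives
\begin{equation}\label{eq:bessel}
(1-\eps)\sum_P\mu(P)\,\E\,g(P,\cdot)^2\le\rho\sum_P\mu(P)c(P).
\end{equation}

\emph{Step 2: removing the sets that do not span.} Let $A$ be non-spanning, possibly empty, and choose a point of $\Lambda$ that it does not cover. The $M^{|\Lambda|-1}$ lines in that direction partition the cells, and $\iota_X(A)$ is a fixed set $A_\ell$ along each such line $\ell$. For patterns $P,P'$, the derivative of $\E(\Delta t_{A_\ell}\mid\xi)$ with respect to $\xi_\ell$, in the direction $\mathbf 1_P-\mathbf 1_{P'}$, is
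\[
\sum_{X\in\ell}\E_\sigma\big[\{g_X(P,\sigma)-g_X(P',\sigma)\}\,t_A(\sigma)\big].
\]
Let $\zeta_\ell$ be the score of $\xi_\ell$ in this direction. Integrating by parts and summing over these lines gives
\[
M^{|\Lambda|}\,\E\big[\{g(P,\cdot)-g(P',\cdot)\}t_A\big]=-\E\Big(\Delta\sum_\ell t_{A_\ell}\zeta_\ell\Big)=O(M^{|\Lambda|-1/2}).
\]
The last step uses Cauchy--Schwarz, since the scores are centred and are independent of each other and of $s$.

By \eqref{eq:bessel}, $g$ converges along a subsequence as $M\to\infty$. In the limit, its component on the non-spanning $t_A$ does not depend on $P$, and can be subtracted. This leaves an estimator whose error involves only spanning sets and still satisfies \eqref{eq:bessel}.

\emph{Step 3: all patterns at once.} Estimators whose errors involve only spanning sets form a finite-dimensional affine space. The vectors that dominate, coordinatewise, the variances of some such estimator form a closed convex set. If $(\rho c(P))_P$ lay outside this set, a nonnegative vector $\mu$ would separate it strictly. A small perturbation makes $\mu$ positive, contradicting Step 2 for small $\eps$. So one such estimator has variance at most $\rho c(P)$ for every $P$. Averaging over permutations makes it invariant.

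\emph{Step 4: the support.} Apply Step 3 on $F_{n'}$ with $n'>n$, and average over the sample outside $F_n$. For patterns on $F_n$, this retains the coefficients $f_A$ with $A\subseteq F_n$. If $A\not\subseteq\supp P$, its orbit under the permutations fixing $\supp P$ pointwise grows without bound as $n'\to\infty$. The coefficient is constant on the orbit and the variance is bounded, so $f_A(P)\to0$. A subsequential limit satisfies \eqref{eq:reduced}.

Finally, the empty pattern has error zero, and $s=\emptyset$ gives the same data on all patterns. Hence $e(\emptyset;P)=0$. Setting every $t_i=1$ in \eqref{eq:reduced} gives the last claim.
\end{proof}

The next proof uses averaging and a degree bound, in the manner of Nisan and Szegedy (1994), at many successive scales. We need two classical facts. First, any family of more than $h!J^h$ sets of size $h$ contains $J+1$ sets whose pairwise intersections all coincide (Erd\H{o}s and Rado, 1960). Second, by Markov's inequality for polynomials, $|\psi'(0)|\le2d^2\max_{[0,1]}|\psi|$ whenever $\psi$ has degree at most $d$.

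\medskip\noindent Proof of the lower bound in Theorem \ref{th:ancestry}.
\begin{proof}
Put $a=\lfloor(b+2)/4\rfloor$ and, in this proof, $h=2a-1$. Since $2h\le b$, we may use setting (II). Fix $\eps\in(0,1/4)$, an integer $J>(2a+h)/\eps$, the number $d=h!J^h$, and a prime $K\ge h$ with $K^\eps\ge4d^2$. Constants below depend only on $b$ and $\eps$. Let $n$ be the largest power of $K$ not exceeding $r^{1-\eps}$. Suppose \eqref{eq:price} holds with $\rho\le r^{a-3\eps}$, and take the estimator of Lemma \ref{lem:reduce}. All values in this proof equal one.

\emph{One study unit.} Let its ancestor set be $\gamma\cup\delta$, where $\gamma$ has one element in each row class and $\delta$ has one in each column class. Then
\[
-1=\sum_{A\supseteq\gamma}f_A+\sum_{A\supseteq\delta}f_A-f_{\gamma\cup\delta},\qquad|f_{\gamma\cup\delta}|\le(\rho/r^h)^{1/2}=o(1).
\]
Exchanging rows and columns if necessary, we may assume $|\sum_{A\supseteq\gamma}f_A|\ge1/3$.

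\emph{Many units sharing $\gamma$.} Let $m\le n$, and let $C_j$ consist of $m$ elements of column class $j$. For $Y\subseteq C_1\times\dots\times C_h$ with $|Y|\le m^a$, let $P_Y$ have the ancestor sets $\gamma\cup\delta$, $\delta\in Y$. Weighting each $\delta$ gives $c(P_Y)\le r^hm^a$. Put $\Gamma(Y)=\sum_{A\supseteq\gamma}f_A(P_Y)$.

For $Z\subseteq\{1,\dots,h\}$, say that $A$ \emph{hits} $Z$ if it meets $C_j$ for every $j\in Z$. Since $(1+1/r)^m-1=O(m/r)$, Cauchy--Schwarz and \eqref{eq:reduced} give
\begin{equation}\label{eq:hit}
\Big|\sum_{A\supseteq\gamma,\ A\text{ hits }Z}f_A(P_Y)\Big|=O\Big(\sqrt{\rho\,m^a(m/r)^{|Z|}}\Big).
\end{equation}
Let $|Z|=a$. Every spanning subset of $\supp P_Y$ contains $\gamma$ or hits $Z$, so
\[
\Gamma(Y)=-|Y|-\sum_{A\text{ hits }Z}f_A(P_Y)+O\big(m^a\sqrt{\rho/r^a}\big).
\]
The error term is $O(m^{a-\eps}r^{-\eps/2})$. With $C_S=\bigcup_{j\in S}C_j$, inclusion--exclusion gives
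\[
\sum_{A\text{ hits }Z}f_A(P_Y)=\sum_{S\subseteq Z}(-1)^{|S|}\,\E\{e(s;P_Y)\mid s\subseteq C_S\}.
\]
The estimate depends on $s$ only through $s\cap\supp P_Y$, which lies in $C_S$ with probability at least $q^{h+hm}$. This is bounded away from zero, so the conditional second moment of $e$ is $O(r^{2a+h})$. Samples with $|s|>J$ therefore contribute $O(r^{a+h/2}(mp)^{J/2})=o(1)$. We conclude that, uniformly in $m$ and $Y$ as $p\to0$,
\begin{equation}\label{eq:approx}
\Gamma(Y)=-|Y|+\sum_{\sigma\subseteq C_Z,\ |\sigma|\le J}c_{Z,\sigma}\,e(\sigma;P_Y)+o(1)\,m^{a-\eps},
\end{equation}
where the coefficients $c_{Z,\sigma}$ do not depend on $Y$. Such a representation holds for \emph{every} $Z$ of size $a$.

\emph{Induction on scales.} We claim that, for small $p$ and each $m=1,K,K^2,\dots,n$, some $Y$ as above has $|\Gamma(Y)|\ge m^{a-\eps}/3$. The case $m=1$ was shown above. Let $Y$ be such a set at scale $m/K$, and split each $C_j$ into $K$ blocks of size $m/K$, indexed by the field $\mathbb F_K$.

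Let $\mathcal C\subseteq\mathbb F_K^h$ be the Reed--Solomon code formed by the values, at $h$ distinct points, of the polynomials of degree less than $a$. It has $K^a$ words, any two of which agree in at most $a-1$ positions. For each word $u\in\mathcal C$, place a copy of $Y$ in the blocks $u_1,\dots,u_h$. For $U\subseteq\mathcal C$ let $Y_U$ be the union of the corresponding copies, so that $|Y_U|\le m^a$. Put
\[
\widehat\Gamma(U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\Gamma(Y_{U'}).
\]

Suppose $|U|>d$. Regard each word as the set of its pairs $(j,u_j)$. By the Erd\H{o}s--Rado lemma, $U$ contains $J+1$ words that agree on a common set of at most $a-1$ positions and are pairwise different at every other position. Since $h=2a-1$, we can choose $Z$ of size $a$ among the other positions. Each element of $C_Z$ is then an ancestor in at most one of these $J+1$ copies. For each $\sigma$ in \eqref{eq:approx}, some copy is therefore unobserved, and the alternating sum of $e(\sigma;P_{Y_{U'}})$ vanishes. So does that of $|Y_{U'}|=|U'||Y|$. Hence $\widehat\Gamma(U)=o(1)\,m^{a-\eps}$.

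If each word is included in $U$ independently with probability $\tau$, the mean of $\Gamma(Y_U)$ is $\sum_U\tau^{|U|}\widehat\Gamma(U)$. By invariance, and since $\Gamma(\emptyset)=0$, its linear coefficient is $K^a\Gamma(Y)$. Markov's inequality, applied to the terms of degree at most $d$, gives
\[
\max_U|\Gamma(Y_U)|\ge\frac{K^a|\Gamma(Y)|}{2d^2}-o(1)\,m^{a-\eps}\ge\Big(\frac23-o(1)\Big)m^{a-\eps}.
\]
This proves the claim.

At $m=n$, compare the claim with \eqref{eq:hit} for $Z=\emptyset$. We get $n^{a-2\eps}=O(\rho)$, where $n\ge r^{1-\eps}/K$. Thus, for small $p$, either $\rho>r^{a-3\eps}$ or $\rho$ is at least a constant times $r^{(1-\eps)(a-2\eps)}$. Let $\eps\to0$.
\end{proof}

The last proof uses locally indistinguishable nodes in graphs of large girth, following Kuhn, Moscibroda and Wattenhofer (2016), and the edge-colouring product of Angluin and Gardiner (1981). We use the fact that for $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ on at most $4D^g$ vertices (Erd\H{o}s and Sachs, 1963). Its bipartite double cover has girth at least $g$ and at most $8D^g$ vertices.

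\medskip\noindent Proof of the lower bound in Theorem \ref{th:waves}.
\begin{proof}
We use setting (I), where a pattern is a simple graph whose edges are the study units. Suppose \eqref{eq:price} holds. For a single edge of value one, the coefficients in \eqref{eq:reduced} sum to $-1$. Under this constraint the least variance is $c(P)$, so $\rho\ge1$. Put $Q=p^{-1/(50k2^k)}$. We may therefore assume $Q\ge4$, and set $m=\lfloor Q/2\rfloor\ge Q/3$. It suffices to derive a contradiction from $\rho<m/128$.

\emph{The graph.} Put
\[
D=\tfrac12(2m)^{2^k}\ge8,\qquad a_j=(2m)^{2^k-2^{k-j}}\quad(0\le j\le k).
\]
Then $a_0=1$, $a_k=D/m$ and $a_{j-1}=a_j^2/(2D)$, and each term of $a_0,\dots,a_k,D$ divides the next. Build a tree with parallel edges, on layers $k+1,k,\dots,0$. The root, in layer $k+1$, has $m$ children. A vertex in layer $j$, $1\le j\le k$, has $(D-a_j)/a_{j-1}$ children. Each vertex in layer $j\le k$ is joined to its parent by $a_j$ edges. All vertices outside layer $0$ have degree $D$, and there are at most $D^{k+2}$ vertices.

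Assign each edge to its end in the lower layer. Layer $k$ then contributes $D^2/m$ to the sum of squared loads. Since $Da_{j-1}=a_j^2/2$, each lower layer contributes at most half as much as the one above it. The total is at most $2D^2/m$.

Take a $D$-regular bipartite graph of girth at least $2k+3$, on $M\le8D^{2k+3}$ vertices. By K\"onig's theorem, both graphs have proper edge colourings with $D$ colours. On the product of their vertex sets, join $(x,x')$ to $(y,y')$ when $xy$ and $x'y'$ are edges of the same colour. The resulting graph $G$ covers the first graph, so it has the same layers and degrees. Its projection to the second graph is locally injective, so $G$ is simple and has girth at least $2k+3$. It has $M$ vertices in layer $k+1$, which we call hubs, and
\begin{equation}\label{eq:cG}
c(G)\le2rMD^2/m .
\end{equation}
Put $n=16D^{3k+5}$, which is at least twice the number of vertices of $G$. Since $D\ge\max(8,m)$ and $2m\le Q$, we have $16mn^5\le D^{15k+34}\le D^{49k}\le r$.

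\emph{Samples of one vertex.} Take the estimator of Lemma \ref{lem:reduce} on $F_n$. Every pattern has $c(P)\le rn^3$, so
\[
\Big(\sum_{|A|\ge2}|A||f_A|\Big)^2\le\rho rn^3\sum_{j\ge2}j^2\binom njr^{-j}\le\frac{5\rho n^5}{r}\le\eta^2,\qquad\eta=\frac1{20}.
\]
Let $z_v=p\,e(\{v\};P)$. Comparing the samples $\{v\}$ and $\emptyset$ in \eqref{eq:reduced} gives $z_v=-\sum_{A\ni v}f_A$. Hence, for every pattern,
\begin{equation}\label{eq:z}
|z_v+f_{\{v\}}|\le\eta,\qquad\Big|\sum_vz_v-\theta\Big|\le\eta .
\end{equation}
Moreover, $z_v$ depends only on the isomorphism type of the \emph{view} from $v$. This view consists of the edges with an end within distance $k$ of $v$, and the values on the edges at $v$.

\emph{Hubs are overloaded.} Let $uv$ be an edge of $G$ with $u$ a hub. Let $\omega$ be the change in $z_v$ when $y_{uv}$ goes from $0$ to $1$, the other values at $v$ being zero. By the girth bound, the view from $v$ is a tree. Let $T_v$ be the component of $v$ in this tree after deleting $uv$.

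Join the roots of two copies of $T_v$ by an edge. In $G$, all vertices within distance $k-1$ of $u$ or $v$ have degree $D$. Consequently each root of the doubled tree has the same view as $v$ has in $G$, with the new edge in the place of $uv$. In the doubled tree with all values zero, changing the value of this edge to one changes $z$ by $\omega$ at both roots, and nowhere else. So \eqref{eq:z} gives $|\omega-1/2|\le\eta$.

Return to $G$ with $y\equiv0$, and change the values of the $D$ edges at $u$ to one, one at a time. Each change affects $z$ only at the two ends of the edge. By \eqref{eq:z}, it raises $z_u$ by at least $1-2\eta-(1/2+\eta)$. The final $z_u$ is the same as for $y\equiv1$. Thus the values of $f_{\{u\}}$ at $y\equiv0$ and $y\equiv1$ differ by at least $(1/2-3\eta)D-2\eta\ge D/4$, and their squares sum to at least $D^2/32$. Summing over the hubs and using \eqref{eq:reduced} and \eqref{eq:cG}, we obtain
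\[
rMD^2/32\le4\rho\,rMD^2/m .
\]
This gives $\rho\ge m/128$, a contradiction.
\end{proof}

\end{document}
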